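# Percentile Planning without Slack: Relative-Error Guarantees for Arbitrary Independent Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

The Chernoff functional entered planning as a tractable substitute for a percentile of the total cost. We show that, when transitions are deterministic and costs are stochastic, no substitute is needed. For arbitrary independent, finitely supported costs and any deadline, we compute a plan whose probability of missing the deadline is at most $1+\varepsilon$ times the minimum $\delta$. The deadline is not relaxed. On inputs of size $N$ the running time is $N^{\mathrm{poly}(1/\varepsilon,\,\log(1/\delta))}$. Earlier routing schemes for arbitrary distributions had to extend the deadline and also had additive error in the probability. Under the exponential time hypothesis, the exponent must grow polynomially in both $1/\varepsilon$ and $\log(1/\delta)$. For log-concave costs, a Chernoff change of measure removes the dependence on $\delta$. We also obtain an approximation scheme for the chance-constrained knapsack problem that does not relax the capacity.

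## 1 Introduction

Reliability requirements are usually stated as percentiles: the total cost may exceed $T$ with probability at most $\delta$. Moldovan and Abbeel [1] set out to plan under such requirements. They regarded the percentile as intractable and minimized its Chernoff bound,

$$\inf_{\theta>0}\left(\theta\log E[e^{J/\theta}]-\theta\log\delta\right),$$

which is also called the entropic value-at-risk [2]. This remains a standard proxy for percentiles and failure probabilities [3], but it can select the wrong plan. Compare a sure cost of 1 with a cost that is $4/\delta$ with probability $\delta/2$ and 0 otherwise. The second has percentile 0 and mean 2. The Chernoff functional is at least the mean, so it prefers the first.

Consider a traveler who must commit to a route to the airport, where the best route is late with probability $10^{-4}$. A guarantee with additive error $0.01$ allows a route that is a hundred times worse. A guarantee about a deadline one percent later allows a route that always misses the flight. The traveler needs *relative* error in the probability at the *actual* deadline.

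This problem goes back to Frank [4] and presents two obstacles. First, computing the failure probability of even one plan is #P-hard [5]. Second, a part of an optimal plan need not be optimal. Exact methods therefore keep all partial plans that are not stochastically dominated, and there can be exponentially many [6].

Algorithms are known for special distributions such as Gaussian, Poisson and exponential costs [7, 8]. For arbitrary distributions, Li and Deshpande [10] and Li and Yuan [11] find a route that exceeds $(1+\varepsilon)T$ with probability at most $\delta+\varepsilon$. Bhalgat, Goel and Khanna [9] give a similar guarantee for the chance-constrained knapsack problem. For that problem, De [12] removed the slack in $T$ for several classes of distributions, with additive error in the probability. De, Khanna and White [13] removed it for arbitrary distributions, at the price of a failure probability of order $\sqrt\delta+\varepsilon$. To our knowledge, no scheme without slack was known for arbitrary distributions, even with additive error $\varepsilon$. Policies that observe the accumulated cost pose a different problem, which approximate dynamic programming can handle [14, 15].

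We keep the outline of [1]: an outer search over a scale $\theta$, and an inner dynamic program. We replace the exponential by a version that saturates. It retains the multiplicative smoothness of $e^{x/\theta}$ and approximates a step from both sides. Enumerating a few important costs and matching additive statistics of the rest comes from [11, 16], and using anti-concentration to avoid slack comes from [12, 13]. Our main contribution is a comparison theorem with relative error that assumes nothing about the shape of the distributions. Its key step measures errors against a *trimmed* tail function, which accounts for the fact that a rare delay on a single edge cannot happen twice.

## 2 Background and Notation

We consider finite-horizon Markov decision processes with deterministic transitions and stochastic costs. An *edge* $e$ is an available triple of time, state and action. It determines the next state and has a random cost $X_e$. Costs of different edges are independent. A *plan* $\pi$ is a sequence of consecutive edges from the start state to the horizon, and its total cost is $J_\pi=\sum_{e\in\pi}X_e$. The percentile at level $\delta$ is

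$$Q^\delta[J]=\min\{T: P(J>T)\le\delta\}.$$

A randomized policy that depends only on time and state is a mixture of plans. It cannot have a smaller failure probability than the best plan.

Each $X_e$ is given as a finite list of values, of either sign, with rational probabilities. After scaling, the values are integers written in binary. Let $N$ be the bit length of the input and $n\le N$ the number of edges. Every nonzero probability determined by the costs is at least $2^{-N}$. The letters $C$ and $c$, without subscripts or arguments, denote positive absolute constants that may change from line to line.

Tails of a given plan can be estimated by a standard rounding method [14, 17]. Add the costs one at a time, and after each addition round the positive values of the tail function up to powers of $1+\varepsilon/n$. The function always has $O(Nn/\varepsilon)$ steps. In polynomial time we obtain $\hat P_\pi$ with

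$$P(J_\pi>T)\le \hat P_\pi(T)\le e^{\varepsilon}P(J_\pi>T)\qquad\text{for all }T. \tag{1}$$

## 3 The Percentile as Risk-Aware Objective

We state and discuss the main theorem here. Its proof occupies Section 4 and Appendices A and B.

**Theorem 1.** *Let $\varepsilon,\gamma\in(0,1/2)$. In deterministic time $N^{O(\varepsilon^{-5}\log^7(1/(\varepsilon\gamma)))}$ one can compute a family of plans such that, for every plan $\pi^*$, some member $\pi$ satisfies*

$$P(J_\pi>T)\le(1+\varepsilon)\,P(J_{\pi^*}>T)+\gamma\qquad\text{for all }T. \tag{2}$$

*Moreover:*

*(i) Given $\delta>0$ with $(1+\varepsilon)\delta<1$, one can find a plan with $Q^{(1+\varepsilon)\delta}[J_\pi]\le\min_{\pi^*}Q^\delta[J_{\pi^*}]$ in time $N^{O(\varepsilon^{-5}\log^7(1/(\varepsilon\delta)))}$.*

*(ii) Given $T$, let $\delta=\min_{\pi^*}P(J_{\pi^*}>T)$. One can find a plan with $P(J_\pi>T)\le(1+\varepsilon)\delta$ within the time bound of (i), without knowing $\delta$. If $\delta=0$, the time is polynomial.*

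*(iii) If every cost has a log-concave mass function on an interval of integers, then the plan in (ii) can be found in time $N^{O(\varepsilon^{-10}\log^7(1/\varepsilon))}$, however small $\delta$ is.*

Property (i) is a polynomial-time approximation scheme at every fixed risk level, with no loss in cost. For $\delta=1/\mathrm{poly}(N)$ the time is quasi-polynomial. Property (iii) covers, for example, shifted binomial, uniform and truncated Poisson or geometric delays.

The family in (2) serves all deadlines at once. Integrating over level sets gives

$$E f(J_\pi)\le(1+\varepsilon)Ef(J_{\pi^*})+\gamma$$

for every nondecreasing loss $f:\mathbb R\to[0,1]$, continuous or not.

For the proofs, let $1/\varepsilon$ be a sufficiently large integer and let $\gamma=2^{-L}\le\varepsilon$ with $L$ an integer. Set

$$\Lambda=L^3/\varepsilon^2,\qquad M=30\Lambda,\qquad \eta=\varepsilon/M^2,\qquad r=\lceil\log_2(1/\eta)\rceil,\qquad D=L/\eta .$$

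Then $r=O(L)$ and $D=O(L^7/\varepsilon^5)$. Our replacement for the exponential utility is

$$\varphi(x)=\gamma+\frac{1}{1+e^{-x/\theta}}.$$

It is increasing, $\int\varphi'=1$, and

$$\varphi(x+y)\le2\varphi(x)\ \text{ for }|y|\le\theta/2,\qquad \theta^k|\varphi^{(k)}|\le 6\,k!\,\varphi\ \text{ for }k\ge0, \tag{3}$$

$$\mathbf 1\{x>0\}\le\varphi(x+L\theta)\le\mathbf 1\{x>-2L\theta\}+2\gamma. \tag{4}$$

The first bound in (3) follows from $\varphi'\le\varphi/\theta$. For the second, note that $\operatorname{Re}e^{-\zeta}\ge1/6$ for complex $|\zeta|\le1$. Hence $|1+e^{-x-\zeta}|\ge(1+e^{-x})/6$ for real $x$, and Cauchy's estimate applies. Inequality (4) follows from $e^{-L}\le\gamma$. Averages of translates of $\varphi$ also satisfy (3).

By (4), using $\varphi$ blurs the deadline by $2L\theta$. The next lemma shows that this is harmless at a suitable scale. Fix a median $m_e$ in the support of $X_e$ and put

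$$d_e=E\min\{1,\ 16(X_e-m_e)^2/\theta^2\}.$$

**Lemma 1.** *If $\sum_{e\in\pi}d_e\ge\Lambda$, then for all $T$,*

$$P(J_\pi>T-2L\theta)\le e^{C\varepsilon}P(J_\pi>T)+C\gamma .$$

This is a relative-error form of the Kolmogorov–Rogozin inequality [18]. It is proved in Appendix A.

## 4 Optimizing the Percentile

The algorithm sorts plans into classes and keeps one plan from each class. Within the class that matters, total costs have nearly the same distribution up to translation. The translation is a sum over edges, so it can be minimized exactly.

**Splitting the costs.** The scale ranges over $\theta=2^j/(8L)$ for $j=0,1,\dots$, up to the first value above $n2^{N+3}$. Fix a scale. An outcome of $X_e$ is *small* if $|X_e-m_e|\le\theta/4$, and is a *jump* otherwise. Define

$$c_e=E[X_e\mid\text{small}],\qquad Y_e=X_e-c_e,\qquad c(\pi)=\sum_{e\in\pi}c_e,\qquad w_{e,k}=E[(Y_e/\theta)^k;\ \text{small}].$$

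Small outcomes have $|Y_e|\le\theta/2$, and jumps have $Y_e\ne0$. Let $\nu_e$ be the law of $Y_e$ restricted to jumps, and let $p_e$ be its total mass. Then

$$w_{e,1}=0,\qquad p_e+w_{e,2}\le d_e,\qquad |w_{e,k}|\le2^{2-k}d_e\quad(k\ge2). \tag{5}$$

Define the tail function $q_e(y)=\nu_e([y,\infty))$ for $y>0$ and $q_e(y)=\nu_e((-\infty,y])$ for $y<0$. Let $\mathcal Y$ be the union of the supports of all the $\nu_e$. It has at most $N$ points.

**Templates.** A *template* consists of:

- a scale $\theta$;
- a set $H$ of $O(D)$ *heavy* edges;
- a set $\mathcal K\subseteq\mathcal Y$ of $O(D)$ *checkpoints*;
- an *envelope* $G$, equal to $M$ on $y<0$. On $y>0$ it is a nonincreasing, left-continuous step function with steps in $\mathcal Y$ and values of the form $2^j\gamma\in[\gamma,M]$.

The implied constants are fixed by Step 1 below. An envelope takes $O(L)$ values, so there are $N^{O(D)}$ templates.

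An edge $e\notin H$ is *light* if $d_e\le\eta M$ and $q_e\le\eta G$ everywhere. A plan *fits* the template if it contains $H$ and all its other edges are light.

**Signatures.** To a light edge associate the numbers

$$d_e,\qquad \frac{w_{e,k}}{\eta}\ \ (2\le k\le r),\qquad \frac{q_e(y)}{\eta G(y)}\ \ (y\in\mathcal K),$$

each rounded down to a multiple of $1/n$. The *signature* of a fitting plan is the sum of these vectors over its light edges. If two plans have the same signature, their unrounded sums differ by at most 1 in each coordinate.

---

**Algorithm 1** Dominating family of plans

**for** each template **do**

1. Delete all edges that are neither heavy nor light.
2. Augment the state with the partial signature and the number of heavy edges used.
3. Run value iteration with the deterministic costs $c_e$.
4. For each attainable signature, output a fitting plan with that signature that minimizes $c(\pi)$.

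---

A signature has $O(D)$ coordinates, each with $O(n^2/\eta)$ possible values. If $1/\eta\le N$, the running time is therefore $N^{O(D)}$. Otherwise we can list all of the at most $2^n$ plans within that time. Correctness rests on the following theorem.

**Theorem 2.** *Every plan $\pi^*$ fits a template with the following property. If $\pi$ fits this template and has the same signature as $\pi^*$, then $S=J_\pi-c(\pi)$ and $S^*=J_{\pi^*}-c(\pi^*)$ satisfy, for all $T$,*

$$P(S>T)\le e^{C\varepsilon}P(S^*>T)+C\gamma,\qquad P(S^*>T)\le e^{C\varepsilon}P(S>T)+C\gamma .$$

*Proof.* **Step 1: choosing the template.** Take the least scale for which $\sum_{e\in\pi^*}d_e\le4\Lambda$. The largest scale has this property. Halving $\theta$ multiplies each $d_e$ by at most 4. Hence either $\theta=1/(8L)$ or $\sum_{e\in\pi^*}d_e>\Lambda$.

For $y>0$ define the *trimmed tail*

$$F(y)=\min_{Z\subseteq\pi^*,\ |Z|\le M}\ \sum_{e\in\pi^*\setminus Z}q_e(y).$$

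It is nonincreasing and at most $4\Lambda$. Let $G(y)$ be the least number $2^j\gamma$, with $j\ge0$, that is at least $F(y)$. This defines an envelope, and

$$F\le G\le2F+\gamma\qquad\text{on }y>0. \tag{6}$$

Put in $H$ the edges of $\pi^*$ with $d_e>\eta M$. There are at most $1/\eta$ of them. Next, for each value $g$ that $G$ takes on the positive points of $\mathcal Y$, let $y_g$ be the least such point with $G(y_g)=g$. Add to $H$ a set $Z$ that attains the minimum in $F(y_g)$. Also add the other edges of $\pi^*$ with $q_e(y_g)>\eta g$, of which there are at most $1/\eta$. Altogether $|H|=O(L(M+1/\eta))=O(D)$.

Write $I^*=\pi^*\setminus H$ and $\ell^*=\sum_{e\in I^*}q_e$. Every edge of $I^*$ is light, and $\ell^*\le G$. For $y>0$ these claims follow from monotonicity of the tails. For $y<0$ they follow from $q_e\le d_e$.

Classify the points $y\in\mathcal Y$ by their sign, by $G(y)$, and by $\lfloor\ell^*(y)/(\eta G(y))\rfloor$. There are $O(D)$ classes. Let $\mathcal K$ consist of the least and greatest point of each class. This completes the template.

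Now let $\pi$ be as in the statement, and write $I=\pi\setminus H$ and $\ell=\sum_{e\in I}q_e$. Equality of signatures gives

$$\sum_{e\in\pi}d_e\le5\Lambda,\qquad \Big|\sum_{e\in I}w_{e,k}-\sum_{e\in I^*}w_{e,k}\Big|\le\eta\ \ (2\le k\le r),\qquad |\ell-\ell^*|\le2\eta G. \tag{7}$$

To see the last bound, note that $|\ell-\ell^*|\le\eta G$ at checkpoints. Within a class, $\ell$ is monotone and $\ell^*$ varies by at most $\eta G$. This proves the bound on $\mathcal Y$. At any other $y$, the functions take their values at the next point of $\mathcal Y$ away from zero, or both tails vanish.

**Step 2: interpolation.** Take independent copies of $Y_e$ indexed by the disjoint union of $H$, $I^*$ and $I$. For $\tau\in[0,1]$, activate each edge independently with probability $\alpha_e$, equal to $1$ on $H$, to $1-\tau$ on $I^*$, and to $\tau$ on $I$. Let $S_\tau$ be the sum over the active edges. Then $S_0$ and $S_1$ have the laws of $S^*$ and $S$.

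Let $S_\tau^{-e}$ be the same sum with $e$ omitted, and put

$$u(x)=E\varphi(x+S_\tau),\qquad u_e(x)=E\varphi(x+S_\tau^{-e}).$$

Both functions satisfy (3) and are at least $\gamma$. We will show that $|\partial_\tau u|\le C\varepsilon u$.

**Step 3: the effect of one more jump.** We claim that, for all $x$,

$$\int_{\mathbb R}u'(x+y)\,G(y)\,dy\le CM\,u(x). \tag{8}$$

The negative half-line contributes at most $Mu(x)$. For the positive half-line, let $Z$ be the random set of active edges that jump. Since $E|Z|\le5\Lambda$, a Chernoff bound gives $P(|Z|>M)\le(e/6)^M\le\gamma$. As $G\le M$ and $\int\varphi'=1$, this event contributes at most $M\gamma$.

Suppose $|Z|\le M$. On $y>0$, lightness, (7), the definition of $F$, and (6) give

$$\sum_{e\notin Z}\alpha_eq_e\ \ge\ \sum_{e\in H\setminus Z}q_e+\ell^*-(M+2)\eta G\ \ge\ F-\frac G4\ \ge\ \frac G4-\frac\gamma2 .$$

This is the purpose of trimming: the edges that have not jumped still account for a constant fraction of the envelope.

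We have $\int_0^\infty\varphi'(v+y)q_e(y)\,dy\le\int\varphi(v+z)\,\nu_e(dz)$ for every $v$. The positive half-line therefore contributes at most

$$(M+2)\gamma+4\sum_eE\Big[\mathbf 1\{e\notin Z,\ |Z|\le M\}\ \alpha_e\!\int\varphi(x+S_\tau+z)\,\nu_e(dz)\Big].$$

If $e\notin Z$, then $|S_\tau-S_\tau^{-e}|\le\theta/2$. By (3) and independence, the expectation for $e$ is at most

$$2E\Big[\mathbf 1\{|Z\setminus\{e\}|\le M\}\ \alpha_e\!\int\varphi(x+S^{-e}_\tau+z)\,\nu_e(dz)\Big]=2E\big[\mathbf 1\{e\in Z,\ |Z|\le M+1\}\ \varphi(x+S_\tau)\big].$$

These terms sum to at most $2(M+1)u(x)$. Since $\gamma\le u(x)$, the claim follows.

**Step 4: the derivative.** For $e$ in $I$ or $I^*$ define the operators

$$A_ef(x)=Ef(x+Y_e)-f(x),\qquad B_ef(x)=d_ef(x)+\int f(x+z)\,\nu_e(dz).$$

The operator $B_e$ preserves inequalities between functions, and

$$B_eu(x)\le2d_eu(x)+\int_0^\infty u'(x+y)q_e(y)\,dy .$$

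Lightness, (7) and (8) now give

$$B_eu\le C\eta M\,u,\qquad \sum_{e\in I\sqcup I^*}B_eu\le CM\,u. \tag{9}$$

We have $u=u_e+\alpha_eA_eu_e$, so

$$\partial_\tau u=\sum_{e\in I}A_eu_e-\sum_{e\in I^*}A_eu_e,\qquad A_eu_e=A_eu-\alpha_eA_e^2u_e. \tag{10}$$

We first bound the terms $A_e^2u_e$. Suppose $|f|+\theta^2|f''|\le\psi$, where $\psi(x+y)\le2\psi(x)$ for $|y|\le\theta/2$. Taylor's formula on the small outcomes, together with (5), gives

$$|A_ef(x)|\le (w_{e,2}+p_e)\psi(x)+\int\psi(x+z)\,\nu_e(dz)\le B_e\psi(x). \tag{11}$$

Since $p_e\le\eta M\le1/2$, (3) gives $u_e\le4u$. We may thus apply (11) to $f=u_e$ and to $f=\theta^2u_e''$, with $\psi=Cu$. This yields

$$|A_eu_e|+\theta^2|(A_eu_e)''|\le CB_eu .$$

The function $CB_eu$ is again an admissible $\psi$. A second application of (11), followed by (9), gives

$$\sum_e|A_e^2u_e|\le C\sum_eB_eB_eu\le C\eta M\sum_eB_eu\le C\eta M^2u=C\varepsilon u. \tag{12}$$

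It remains to compare the sums of the terms $A_eu$. Expand the small outcomes in a Taylor series, which converges by (3):

$$A_eu(x)=\sum_{k\ge2}w_{e,k}\frac{\theta^ku^{(k)}(x)}{k!}+\int_{\mathbb R}\operatorname{sgn}(y)\,u'(x+y)\,q_e(y)\,dy .$$

Use (7) for $k\le r$, use (5) for $k>r$, and use (7) and (8) for the integral. We obtain

$$\Big|\sum_{e\in I}A_eu-\sum_{e\in I^*}A_eu\Big|\le6\big(r\eta+9\Lambda\cdot2^{2-r}\big)u+C\eta Mu\le C\varepsilon u .$$

With (10) and (12), this proves $|\partial_\tau\log u|\le C\varepsilon$. Hence, for all $x$,

$$e^{-C\varepsilon}\le\frac{E\varphi(x+S)}{E\varphi(x+S^*)}\le e^{C\varepsilon}.$$

**Step 5: removing the blur.** By (4),

$$P(S>T)\le e^{C\varepsilon}\big(P(S^*>T-2L\theta)+2\gamma\big),\qquad P(S^*>T+2L\theta)\le e^{C\varepsilon}\big(P(S>T)+2\gamma\big).$$

If $\sum_{e\in\pi^*}d_e>\Lambda$, Lemma 1 applied to $\pi^*$ removes both shifts.

Otherwise $\theta=1/(8L)$. Then $c_e=m_e$, so $S$ and $S^*$ are integer valued, and it suffices to consider $T\in\mathbb Z+\frac12$. At such $T$, a shift by $2L\theta=1/4$ changes nothing. ∎

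*Proof of Theorem 1, except (iii).* Given $\pi^*$, take its template from Theorem 2. Algorithm 1 outputs a fitting plan $\pi$ with the same signature and with $c(\pi)\le c(\pi^*)$. Therefore

$$P(J_\pi>T)\le P\big(S>T-c(\pi^*)\big)\le e^{C\varepsilon}P(J_{\pi^*}>T)+C\gamma .$$

Replacing $\gamma$ by $\min(\gamma,\varepsilon)$ and shrinking both parameters by constant factors gives (2).

For (i), compute the family with $\gamma=\varepsilon\delta$. Choose a member $\pi$ and a value $T$ with $\hat P_\pi(T)\le e^\varepsilon(1+2\varepsilon)\delta$, taking $T$ as small as possible. By (1) and (2), this $T$ is at most the optimal percentile, and $P(J_\pi>T)\le(1+C\varepsilon)\delta$.

For (ii), a shortest path computation with the largest value of each cost detects and solves the case $\delta=0$. Otherwise try $\gamma=\varepsilon,\varepsilon/2,\varepsilon/4,\dots$. Let $\hat p$ be the least value of $\hat P_\pi(T)$ in the current family, and stop when $\gamma\le\varepsilon\hat p$. Since $\hat p\ge\delta$, we stop at the latest when $\gamma\le\varepsilon\delta$. On stopping, $\hat p\le e^\varepsilon((1+\varepsilon)\delta+\varepsilon\hat p)$, so $\hat p\le(1+C\varepsilon)\delta$.

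In both cases, running the procedure with $\varepsilon/C$ gives the stated guarantee. ∎

## 5 Applications and Limits

### 5.1 Reliable routing

**Corollary 1.** *Theorem 1 holds for simple paths between two vertices of any directed or undirected graph with independent, nonnegative, finitely supported travel times.*

*Proof.* Use the vertices as states and their number as the horizon. Add a free loop at the destination, and delete the time-indexed edges after which it cannot be reached in time. Every simple path gives a plan with the same cost distribution. Every plan is a walk, with independent costs on repeated traversals. Erasing its cycles leaves a simple path whose cost is stochastically no larger. ∎

### 5.2 Chance-constrained knapsack

There are $m$ items with nonnegative profits and independent, finitely supported sizes. A set is feasible if its total size exceeds the capacity $T$ with probability at most $\delta$.

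**Corollary 2.** *In time $N^{O(\varepsilon^{-5}\log^7(1/(\varepsilon\delta)))}$ one can find a set with at least $1-\varepsilon$ times the optimal feasible profit, whose size exceeds $T$ with probability at most $(1+\varepsilon)\delta$.*

*Proof.* Guess the largest profit $v$ in an optimal set. Discard more profitable items and round the other profits down to multiples of $\varepsilon v/m$. The optimal set loses at most $\varepsilon v$. Decide on one item per time step, with the accumulated rounded profit as the state. For each possible final profit, compute the family of Theorem 1 with $\gamma=\varepsilon\delta$. Return the most profitable member with $\hat P_\pi(T)\le e^\varepsilon(1+2\varepsilon)\delta$, and rescale $\varepsilon$. ∎

Applying this at level $\max(\delta,\varepsilon)$ gives overflow probability at most $\delta+2\varepsilon$ in time $N^{\mathrm{poly}(1/\varepsilon)}$, for every $\delta$. This removes the square root from the guarantee of [13].

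### 5.3 The exponent must grow

We write ETH for the exponential time hypothesis [22]. An algorithm *achieves factor $R$* if it returns a plan whose failure probability is at most $R$ times the minimum.

**Theorem 3.** *The following hold even with a single state.*

*(i) Achieving any constant factor is NP-hard.*

*(ii) Under ETH, for every sufficiently small $\delta$, factor 2 cannot be achieved in time $O(N^{c\log(1/\delta)/\log\log(1/\delta)})$ on instances whose minimum is at least $\delta$.*

*(iii) Under ETH, for every sufficiently small $\varepsilon$, factor $1+\varepsilon$ cannot be achieved in time $O(N^{c\varepsilon^{-1/4}})$ on instances whose minimum is at least $1/2$.*

The proof is in Appendix C. Thus Theorem 1(ii) is optimal up to the degree of the polynomial in its exponent, and Theorem 1(iii) needs some assumption on the distributions.

## 6 Conclusion

For deterministic transitions and independent costs, percentile planning has an approximation scheme with relative error in the risk level and no slack in the cost. Under ETH, the best exponent of the running time is polynomial in $1/\varepsilon$ and $\log(1/\delta)$. For log-concave costs it does not depend on $\delta$.

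Our exponents are far too large for practical use, and the best degrees remain open. We make no claim about stochastic transitions or correlated costs.

## References

[1] T. M. Moldovan and P. Abbeel. Risk aversion in Markov decision processes via near-optimal Chernoff bounds. *NIPS*, 2012.

[2] A. Ahmadi-Javid. Entropic value-at-risk: a new coherent risk measure. *J. Optimization Theory and Applications*, 2012.

[3] A. Marthe, S. Bounan, A. Garivier and C. Vernade. Efficient risk-sensitive planning via entropic risk measures. arXiv:2502.20423, 2025.

[4] H. Frank. Shortest paths in probabilistic graphs. *Operations Research*, 1969.

[5] J. Kleinberg, Y. Rabani and É. Tardos. Allocating bandwidth for bursty connections. *SIAM J. Computing*, 2000.

[6] Y. Nie and X. Wu. Shortest path problem considering on-time arrival probability. *Transportation Research B*, 2009.

[7] E. Nikolova, J. Kelner, M. Brand and M. Mitzenmacher. Stochastic shortest paths via quasi-convex maximization. *ESA*, 2006.

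[8] A. Goel and P. Indyk. Stochastic load balancing and related problems. *FOCS*, 1999.

[9] A. Bhalgat, A. Goel and S. Khanna. Improved approximation results for stochastic knapsack problems. *SODA*, 2011.

[10] J. Li and A. Deshpande. Maximizing expected utility for stochastic combinatorial optimization problems. *FOCS*, 2011.

[11] J. Li and W. Yuan. Stochastic combinatorial optimization via Poisson approximation. *STOC*, 2013.

[12] A. De. Boolean function analysis meets stochastic optimization: an approximation scheme for stochastic knapsack. *SODA*, 2018.

[13] A. De, S. Khanna and N. White. Stochastic knapsack without relaxing the capacity. *FOCS*, 2025.

[14] N. Halman, D. Klabjan, C.-L. Li, J. Orlin and D. Simchi-Levi. Fully polynomial time approximation schemes for stochastic dynamic programs. *SIAM J. Discrete Mathematics*, 2014.

[15] D. Hoy and E. Nikolova. Approximately optimal risk-averse routing policies via adaptive discretization. *AAAI*, 2015.

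[16] C. Daskalakis and C. Papadimitriou. Sparse covers for sums of indicators. *Probability Theory and Related Fields*, 2015.

[17] J. Li and T. Shi. A fully polynomial-time approximation scheme for approximating a sum of random variables. *Operations Research Letters*, 2014.

[18] C.-G. Esseen. On the concentration function of a sum of independent random variables. *Z. Wahrscheinlichkeitstheorie*, 1968.

[19] P. Erdős. On a lemma of Littlewood and Offord. *Bulletin of the AMS*, 1945.

[20] C. Dwork, K. Kenthapadi, F. McSherry, I. Mironov and M. Naor. Our data, ourselves: privacy via distributed noise generation. *EUROCRYPT*, 2006.

[21] J. Keilson and H. Gerber. Some results for discrete unimodality. *J. American Statistical Association*, 1971.

[22] R. Impagliazzo, R. Paturi and F. Zane. Which problems have strongly exponential complexity? *J. Computer and System Sciences*, 2001.

[23] J. Chen, X. Huang, I. Kanj and G. Xia. Strong computational lower bounds via parameterized complexity. *J. Computer and System Sciences*, 2006.

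## Appendix A: Proof of Lemma 1

We extract fair coins from the sum. We then combine a chain argument in the style of [19] with the binomial ratio estimate used in differential privacy [20].

Put $s=\theta/4$. Let $X_e'$ be independent copies of the costs, and set

$$\Delta_e=(X_e-X_e')/2,\qquad b_e=\min\{1,\Delta_e^2/s^2\}.$$

Given $X_e$, the inequality $|X_e-X_e'|\ge|X_e-m_e|$ holds with probability at least $1/2$. Hence $Eb_e\ge d_e/8$. By a Chernoff bound, $\sum_{e\in\pi} b_e\ge\Lambda/16$ except with probability $e^{-\Lambda/64}$.

Condition on unordered pairs $\{X_e,X_e'\}$ for which this holds. Then $J_\pi$ is a constant plus $\sum\Delta_e$, where the $\Delta_e$ have fixed moduli and independent uniform signs. Greedily form at least $\Lambda/64$ disjoint groups of edges, each with $\sum b_e\in[1,2)$.

The sum $V$ of the $\Delta_e$ in a group is symmetric, with $EV^2\ge s^2$ and $EV^4\le3(EV^2)^2$. The Paley–Zygmund inequality gives $P(|V|\ge s/2)\ge3/16$. So, except with probability $e^{-c\Lambda}$, at least $m=\lfloor\Lambda/1000\rfloor$ groups have $|V|\ge s/2$. The two exceptional events have total probability at most $\gamma$.

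Condition further on the moduli of the group sums, select $m$ such groups, and condition on all terms outside them. Now

$$J_\pi=\text{constant}+\sum_{i=1}^ma_i\xi_i,$$

where $a_i\ge s$ and the $\xi_i$ are independent fair bits. Let $f_j(T)$ be the probability that this exceeds $T$, given that exactly $j$ bits equal 1. Put $K=8L$. Switching the bits on in a uniformly random order shows that

$$f_j(T-Ks)\le f_{j+K}(T).$$

By Hoeffding's inequality, $j\le m/2+\sqrt{Lm}$ except with probability $e^{-2L}\le\gamma$. For such $j$ we have $j+K\le m$ and

$$\frac{\binom mj}{\binom m{j+K}}=\prod_{i=0}^{K-1}\frac{j+i+1}{m-j-i}\le\exp\Big(CK\,\frac{\sqrt{Lm}+K}{m}\Big)\le e^{C\varepsilon}.$$

Sum over $j$ and remove the conditioning. Since $Ks=2L\theta$, the lemma follows. ∎

## Appendix B: Proof of Theorem 1(iii)

Exponential tilting and convolution preserve log-concavity of mass functions. The distribution function and the tail function of a log-concave mass function are also log-concave [21].

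Let $\pi^*$ be optimal, and put $J^*=J_{\pi^*}$ and $t=\lfloor T\rfloor+1$, so that $\delta=P(J^*\ge t)$. The case $\delta=0$ was handled in Section 4. If $\delta\ge1/4$, the family (2) with $\gamma=\varepsilon$ contains a plan within a factor $1+C\varepsilon$ of optimal. We construct further candidates for $0<\delta<1/4$, and select among all candidates using (1).

**Tilting.** For $z=(1+1/N)^j$ with $0\le j\le N^2$, let $P_z$ be the product measure with

$$P_z(X_e=x)=P(X_e=x)\,z^x/Ez^{X_e}.$$

The tilted instance has polynomial size, since the supports are intervals whose lengths sum to at most $N$. For the same reason, passing to the next value of $z$ multiplies any probability by at most $e$. The last value is at least $2^N$, so it has $P_z(J^*\ge t)\ge1/2$. Hence the first $z$ with $P_z(J^*\ge t)\ge1/4$ satisfies $z>1$ and

$$1/4\le P_z(J^*\ge t)\le3/4. \tag{13}$$

For each $z$, run Algorithm 1 on the tilted instance, with both accuracy parameters of order $\varepsilon^2$. Add one signature coordinate, the scaled cumulant generating function

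$$\varepsilon^{-1}\log Ez^{X_e-c_e},$$

where the expectation is under the original measure. This number is bounded by $\mathrm{poly}(N)/\varepsilon$, and we round it to a multiple of $1/n$ with error $O(1/n)$. The total time is $N^{O(\varepsilon^{-10}\log^7(1/\varepsilon))}$.

Take $z$ as in (13), the template of $\pi^*$, and the output plan $\pi$ with the same signature. Put

$$\Delta=c(\pi^*)-c(\pi)\ge0,\qquad \tilde J=J_\pi+\lfloor\Delta\rfloor .$$

For an integer $x$, the events $\tilde J\ge x$ and $J_\pi+\Delta\ge x$ coincide. Theorem 2 and the new coordinate therefore give

$$\sup_x\big|P_z(\tilde J\ge x)-P_z(J^*\ge x)\big|\le C\varepsilon^2,\qquad Ez^{\tilde J}\le e^{C\varepsilon}Ez^{J^*}. \tag{14}$$

**Short intervals.** Let $a_j=P_z(t\le J^*<t+j)$ and $b_j=P_z(t\le\tilde J<t+j)$. We claim that

$$b_j\le(1+C\varepsilon)\,a_j\qquad\text{for all }j\ge1. \tag{15}$$

If $a_j\ge\varepsilon$, this follows from (14). Otherwise let $m>j$ be the least index with $a_m\ge\varepsilon$, which exists by (13). Put $a=P_z(J^*<t)\ge1/4$ and $b=P_z(\tilde J\ge t)\ge1/5$.

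By log-concavity, $\log(1+a_i/a)$ is concave in $i$ and $-\log(1-b_i/b)$ is convex in $i$. Both vanish at $i=0$. Since $m\ge2$, concavity gives $\log(1+a_m/a)\le2\log(1+a_{m-1}/a)$. Thus $a_m\le C\varepsilon$, and $b_m\le(1+C\varepsilon)a_m\le C\varepsilon$. It follows that

$$b_j\le-b\log(1-b_j/b)\le-\tfrac jm\,b\log(1-b_m/b)\le(1+C\varepsilon)\tfrac jm\,b_m,$$

$$a_j\ge a\log(1+a_j/a)\ge\tfrac jm\,a\log(1+a_m/a)\ge(1-C\varepsilon)\tfrac jm\,a_m .$$

This proves (15).

**Undoing the tilt.** On the integers, $z^{-x}\mathbf 1\{x\ge t\}$ is a nonnegative combination of indicators of the intervals $[t,t+j)$. By (14) and (15),

$$P(J_\pi\ge t)\le P(\tilde J\ge t)=Ez^{\tilde J}\cdot E_z[z^{-\tilde J};\tilde J\ge t]\le e^{C\varepsilon}Ez^{J^*}\cdot E_z[z^{-J^*};J^*\ge t]=e^{C\varepsilon}\delta .$$

Rescaling $\varepsilon$ completes the proof. ∎

## Appendix C: Proof of Theorem 3

We use two standard consequences of ETH. First, Subset Sum on $m$ numbers of $O(m)$ bits cannot be solved in time $O(2^{cm})$. This follows from the sparsification lemma [22] and the textbook reduction from 3-SAT. Second, for large fixed $k$, the $k$-Clique problem on $v$ vertices cannot be solved in time $O(v^{ck})$ [23].

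**Parts (i) and (ii).** Take $m$ positive integers with total $W$, a target $B\in[0,W]$, and an integer $R\ge2$. Split the numbers evenly into $k$ groups. Put $p=1/(4kR)$ and $q=p^k$.

At step $i$, the action is a subset of group $i$. If its sum is $a$, the cost is $a$ with probability $1-p$ and $3W-a$ with probability $p$. A final step costs $-B$ with probability $q$ and $B-3kW$ otherwise. The deadline is 0.

Let $A$ be the sum of all chosen numbers. If the final cost is $-B$, the plan fails exactly when some step takes its high value or $A>B$. Otherwise it fails exactly when all $k$ steps take their high values and $A<B$. The failure probability is therefore

$$q\big(1-(1-p)^k\big)+q(1-p)^k\,\mathbf 1\{A>B\}+(1-q)q\,\mathbf 1\{A<B\}.$$

This lies in $[p^{k+1},\,q/(4R)]$ if $A=B$, and is at least $q/2$ otherwise. An algorithm achieving factor $R$ thus solves Subset Sum.

Taking $k=m$ proves (i). For (ii), take $R=2$ and the largest $k$ with $(8k)^{-(k+1)}\ge\delta$. Then $k=\Theta(\log(1/\delta)/\log\log(1/\delta))$ and $N\le2^{m/k}\mathrm{poly}(m)$, which gives the claim.

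**Part (iii).** Take a graph on $\{1,\dots,v\}$. Use one step for each pair $i<j$ in $\{1,\dots,k\}$. Its actions are the ordered pairs of adjacent vertices, read as proposals for clique vertices $i$ and $j$. A plan describes a clique exactly when its proposals agree. Agreement can be written as $m\le2k^2$ inequalities $a_l\le b_l$, each comparing proposals from two different steps.

Put $W=3mv$, $T=2^{m+3}W$ and $p=1/(4m)$. For each $l=1,\dots,m$:

- the step proposing $a_l$ has the *low* outcome $2^lW+a_l$, with probability $p$;
- the step proposing $b_l$ has the *high* outcome $T-2^lW-b_l$, with probability $p$.

All remaining probability is on cost 0.

With no high outcome the plan meets the deadline $T$, and with two or more it fails. Suppose there is exactly one high outcome, with index $l$, and let $U$ be the set of indices of the low outcomes. The total cost then differs from

$$T+W\Big(\sum_{i\in U}2^i-2^l\Big)$$

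by less than $W$. So failure does not depend on the plan unless $U=\{l\}$, in which case it occurs exactly when $a_l>b_l$. That case has probability at least $p^2(1-2mp)=p^2/2$.

Finally, add a step that costs $2T$ with probability $1/2$ and 0 otherwise. The failure probability is now a constant of at least $1/2$, plus a term of at least $p^2/4$ for each violated inequality. For $\varepsilon<p^2/4$, an algorithm achieving factor $1+\varepsilon$ finds a clique whenever one exists. We may take $k=\Theta(\varepsilon^{-1/4})$, and $N=O(v^3)$ for fixed $k$. This proves (iii). ∎
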